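\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\dR}{\mathbb R}
\newcommand{\Smax}{\Sigma_{\max}}
\newcommand{\Smin}{\Sigma_{\min}}
\DeclareMathOperator{\tr}{Tr}

\title{\bf Guaranteed Non-convex Matrix Completion\\ at the Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex methods for matrix completion are cheap to run, but their known guarantees ask for more samples than convex relaxation does. In this paper we close the gap. We show that a $\mu$-incoherent $m\times n$ matrix of rank $r$, with $m\ge n$, is recovered exactly from $O(\mu r m\log m)$ random entries by a shrinkage iteration that can be carried out on factors with $r$ columns. The bound is of optimal order and does not involve the condition number. All iterations use the same samples, and the error bound is halved at each of them. With this iteration as the initialization, gradient descent, alternating minimization, row-wise block minimization and SGD on the factorized loss also recover the matrix from the same samples. The best previous non-convex bound, due to Cai, Lu and You, is larger by a factor $\log(2\mu r\kappa)$, where $\kappa$ is the condition number, and relies on resampling. Our main technical contribution is an extension of the trace moment method from linear recursions to the whole trajectory of a nonlinear algorithm.
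\end{abstract}

\section{Introduction}

Many large data sets, such as the ratings in a recommender system, form a matrix of low rank most of whose entries are missing. The matrix completion problem asks for a rank-$r$ matrix $M\in\dR^{m\times n}$ given its entries on a random set $\Omega$. Its difficulty is governed by the incoherence parameter $\mu$ of $M$. For $n\times n$ matrices, no method can succeed in general with fewer than order $\mu rn\log n$ entries \cite{CT}.

Two families of methods have been studied. The first minimizes the nuclear norm among the matrices that fit the data \cite{CR}. After a series of improvements \cite{CT,Chen,DC}, Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently showed that it needs only $O(\mu rn\log n)$ entries. Its variable, however, is a full matrix.

The second family writes the unknown as $XY^T$, where $X$ and $Y$ have $r$ columns. This saves time and memory at the price of convexity. Sun and Luo \cite[Theorem 3.1]{SL} proved that four standard algorithms for a factorized loss, suitably initialized, recover $M$ without resampling when
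\begin{equation}\label{SLbound}
|\Omega|\ge C\alpha nr\kappa^2\max\{\mu\log n,\ \sqrt\alpha\,\mu^2r^6\kappa^4\}.
\end{equation}
Here $\alpha=m/n\ge1$ and $\kappa$ is the condition number of $M$. Later works lowered this bound considerably, but did not reach the convex one.

\subsection{Our contributions}

We prove exact recovery by non-convex methods under the condition
\[
|\Omega|\ge C_0\,\mu r m\log(m+n),
\]
with no further restriction on $r$, $\mu$, $\alpha$ or $\kappa$. To our knowledge, this is the first guarantee of optimal order for a method whose iterates have rank at most $r$. It has two parts.

1) We analyze an iteration that alternates a gradient step with a smooth shrinkage of the singular values, and halves the threshold each time. It starts from zero and uses all of $\Omega$ in every step. Its error after $t$ steps is $O(2^{-t}\|M\|_F)$. In factored form it reaches relative accuracy $\epsilon$ in $O(|\Omega|r\log^2(m/\epsilon))$ operations. Neither the sample size nor the running time depends on $\kappa$ (Theorem \ref{thm2}).

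2) When this iteration replaces the spectral initialization of \cite{SL}, the four algorithms considered there recover $M$ under the condition above in place of \eqref{SLbound} (Theorem \ref{thm1}). No regularizer is needed.

\subsection{Related works}

\textbf{Factorization models.} Guarantees for non-convex completion go back to Keshavan, Montanari and Oh \cite{KMO}. Work after \cite{SL} treated the global landscape \cite{GLM} and removed the regularizer \cite{MWCC,CLL}, with sample sizes at least quadratic in $r$. Stagewise methods \cite{HW,JN} weaken or remove the dependence on $\kappa$, but pay a high power of $r$. Kelner et al.\ \cite{Kelner} obtained the power $r^{2+o(1)}$ under incoherence and $r^{1+o(1)}$ under a stronger assumption. Table \ref{tab:cmp} lists representative bounds.

\begin{table}[ht]\centering
\caption{Sample complexity for $n\times n$ matrices, up to constants}\label{tab:cmp}
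\begin{tabular}{llll}\hline
Reference & Method & Samples & Resampling\\\hline
Sun, Luo \cite{SL} & factorization & $nr\kappa^2\max\{\mu\log n,\mu^2r^6\kappa^4\}$ & no\\
Zheng, Lafferty \cite{ZL} & factorization & $\mu r^2\kappa^2n\max\{\mu,\log n\}$ & no\\
Chen, Liu, Li \cite{CLL} & factorization & $\mu^2r^2\kappa^{14}n\log n$ & no\\
Cai, Lu, You \cite{CLY} & Riemannian gradient & $\mu rn\log n\,\log(n\kappa)$ & yes\\
Cai, Lu, You \cite{CLY} & Gauss--Newton & $\mu rn\log n\,\log(2\mu r\kappa)$ & yes\\
Hariri \cite{Hariri}; Yan et al.\ \cite{Yan} & convex & $\mu rn\log n$ & no\\
This paper & factorization & $\mu rn\log n$ & no\\\hline
\end{tabular}
\end{table}

\textbf{Resampling.} The closest result is that of Cai, Lu and You \cite{CLY}. Our iteration is their multiscale initialization with two essential changes: the hard threshold becomes a smooth one, and the independent batches become a single sample set. Their theorems use a fresh batch at each scale, which accounts for the second logarithm in Table \ref{tab:cmp}. Thresholded gradient steps and decreasing thresholds are older ideas; see \cite{JMD,MHT}.

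\textbf{Trace moments.} Cand\`es and Tao \cite{CT} bounded the terms of a Neumann series by trace moments, with a moment order inversely proportional to the degree. Hariri \cite{Hariri} made this method sharp by combining a cumulant expansion, an operator bound for cyclic sums and a vertex count. We use all of these ingredients. Those papers study powers of one linear operator, in order to build a dual certificate. The new points here are the extension to branching expressions, an additional gain for each branching, and the passage to an infinite nonlinear trajectory.

\subsection{Proof Overview and Techniques}

\textbf{Basic idea: expansion in the sampling noise.} Let $p=|\Omega|/(mn)$ and let $\cH$ be the identity minus $p^{-1}\PO$. After rescaling by the current threshold, the error obeys a recursion
\[
E_{t+1}=2[\phi(M_t+\cH E_t)-M_t],
\]
where $\phi$ is the shrinkage function and $M_t$ is a multiple of $M$. The difficulty is that $E_t$ depends on $\cH$. We expand $\cH E_t$ in nested expressions in $\cH$, called words. A word with $d$ copies of $\cH$ turns out to be exponentially small in $d$, up to a degree $L$ of order $\log m$.

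\textbf{Low rank versus analyticity.} To keep the rank low, $\phi$ must vanish on an interval, so it is not analytic. For our $\phi$, a term with $j$ low-rank factors has a coefficient of size up to $(Cj)^{j/2}$, which would destroy a geometric bound. We show that each low-rank factor after the first improves the moment bound by $L^{-1/2}$. This pays for the growth as long as $j=O(L)$.

\textbf{From the expansion to the algorithm.} The truncated expansion solves the recursion up to a polynomially small error. We expand its response to a perturbation in the same way, and find that perturbations are forgotten after $L$ steps. Hence errors do not accumulate. Finally, only $O(rL)$ thresholds are near a singular value of $M$, so a union bound over all $t$ costs nothing in $\kappa$.

\textbf{Local geometry.} Once the error is polynomially small, the factorized loss satisfies a cost-to-go estimate as in \cite{SL}. A standard capture argument \cite{AMA} then applies to each of the four algorithms.

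\subsection{Other Remarks}

\textbf{Scope.} The improvement over \eqref{SLbound} comes from the analysis of the shrinkage iteration. The four algorithms take over only in a small neighborhood of the solution, and we claim nothing about them from a one-shot spectral or a random start. The proof uses the smoothness of $\phi$ and does not cover hard or soft thresholding. The constants are large and have not been optimized.

\subsection{Notations and organization}

\textbf{Notations.} Let $m\ge n$ and $N=m+n$. The compact SVD of $M$ is $\hat U\Sigma\hat V^T$, its extreme nonzero singular values are $\Smax$ and $\Smin$, and $\kappa=\Smax/\Smin$. We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $A^{(i)}$ for the $i$th row, $A^*$ for the adjoint and $A^\dagger$ for the pseudo-inverse. Linear maps between matrices carry the norm induced by $\|\cdot\|$. The map $\PO$ sets the entries outside $\Omega$ to zero. Unspecified constants are numerical. Throughout,
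\begin{equation}\label{params}
\nu=\frac{\mu r}{n},\qquad L=\lceil100\log_2N\rceil,\qquad \delta=2^{-L}\le N^{-100},\qquad \rho=\sqrt{\frac{4L\nu}{p}},\qquad \Lambda=N\kappa .
\end{equation}

\textbf{Organization.} Section \ref{sec:alg} describes the algorithms. Section \ref{sec:main} states the theorems and derives them from three lemmas, which are proved in Sections \ref{sec:traj} and \ref{sec:local}. The two technical propositions behind the first lemma are proved in Appendices \ref{app:mom} and \ref{app:model}. Appendix \ref{app:fact} treats the factored form.

\section{Problem Formulation and Algorithms}\label{sec:alg}

\subsection{Assumptions}

\textbf{Incoherence condition.} The matrix $M$ is fixed and has rank $r\ge1$. It is \emph{$\mu$-incoherent}, meaning that $\|\hat U^{(i)}\|^2\le\mu r/m$ and $\|\hat V^{(j)}\|^2\le\mu r/n$ for all $i,j$. Necessarily $\mu\ge1$.

\textbf{Random sampling model.} In the theorems, $\Omega$ is uniform among the subsets of $[m]\times[n]$ of a given size $pmn$. In the proofs we use the Bernoulli model, where the entries are observed independently with probability $p$. The most likely size in that model is $pmn$, and conditioning on it gives the uniform model. Passing to the uniform model therefore multiplies a failure probability by at most $mn+1\le N^2$.

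\subsection{Problem formulation}

We consider the unregularized problem
\begin{equation}\label{P}
\min_{X\in\dR^{m\times r},\,Y\in\dR^{n\times r}}\ F(X,Y)=\frac1{2p}\|\PO(XY^T-M)\|_F^2 .
\end{equation}
We write $\bm x=(X,Y)$ and $F=\sum_{(i,j)\in\Omega}F_{ij}$, where $F_{ij}=(XY^T-M)_{ij}^2/(2p)$.

\subsection{Multiscale Shrinkage Initialization}

Define the odd function
\[
\phi(x)=\begin{cases}0,&|x|\le1,\\ x\exp\big(-(x^2-1)^{-2}\big),&|x|>1.\end{cases}
\]
From $1-e^{-s}\le\min\{1,s\}$ we get
\begin{equation}\label{phibound}
|x-\phi(x)|\le\min\big\{|x|,\ |x|(x^2-1)^{-2}\big\}\quad(|x|>1),\qquad \sup_x|x-\phi(x)|\le\sqrt2 .
\end{equation}
For a matrix with SVD $A=\sum_i\sigma_iu_iv_i^T$, put $\Phi_\lambda(A)=\sum_i\lambda\phi(\sigma_i/\lambda)u_iv_i^T$. Table \ref{tab:init} gives the iteration and the initialization built on it. Algorithm 0 does not use $r$, $\mu$ or $\kappa$.

\begin{table}[ht]\centering
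\caption{Algorithm 0 and the procedure \textsc{Initialize}}\label{tab:init}
\begin{tabular}{p{420pt}}\hline
\textbf{Algorithm 0 (Multiscale shrinkage).} Let $Z_0=0$, and let $\lambda_0$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $2p^{-1/2}\|\PO(M)\|_F$. For $t=0,1,\dots$, set
\[
A_t=Z_t+p^{-1}\PO(M-Z_t),\qquad Z_{t+1}=\Phi_{\lambda_t}(A_t),\qquad \lambda_{t+1}=\lambda_t/2 .
\]\\\hline
\textsc{Initialize}. Stop Algorithm 0 at the first $t$ with $\sigma_r(Z_t)>0$ and
$\lambda_t\le\sigma_r(Z_t)^8/(N\sigma_1(Z_t))^7$. From the rank-$r$ SVD $\bar X\bar D\bar Y^T$ of $Z_t$, output $X_0=\bar X\bar D^{1/2}$ and $Y_0=\bar Y\bar D^{1/2}$.\\\hline
\end{tabular}
\end{table}

\textbf{Factored form.} The SVD of $A_t$ can be replaced by alternating least squares on $\|A_t-XY^T\|_F^2$, in the spirit of \cite{HMLZ}. Draw a new standard Gaussian $X\in\dR^{m\times r}$ and repeat
\begin{equation}\label{sweep}
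Y\leftarrow A_t^TX(X^TX)^\dagger,\qquad X\leftarrow A_tY(Y^TY)^\dagger
\end{equation}
$2(t+L)$ times. Update $Y$ once more and set $Z_{t+1}=\Phi_{\lambda_t}(XY^T)$, stored as a product of two factors. Since $A_t$ is the sum of a sparse matrix and a factored one, each sweep \eqref{sweep} costs $O(|\Omega|r+mr^2)$ operations. The same bound covers the final shrinkage and the evaluation of the residual on $\Omega$.

\subsection{Algorithms}

The following are the four algorithms of \cite{SL}, applied to \eqref{P}. Each starts at the output $\bm x_0$ of \textsc{Initialize}.

\textbf{Algorithm 1 (Gradient descent).} Set $\bm x_{k+1}=\bm x_k-\eta\nabla F(\bm x_k)$, with a constant stepsize $0<\eta\le1/(9\Smax)$.

\textbf{Algorithm 2 (Alternating minimization).} Set $X_{k+1}=\arg\min_XF(X,Y_k)$ and $Y_{k+1}=\arg\min_YF(X_{k+1},Y)$.

\textbf{Algorithm 3 (Row BSUM).} Fix $\tau>0$. Update the rows of $X$ and then those of $Y$, one at a time. Each new row minimizes $F$ plus $\tau/2$ times its squared distance to the old row.

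\textbf{Algorithm 4 (SGD).} In the $k$th loop, pass once through $\Omega$ in any order, and at $(i,j)$ replace $\bm x$ by $\bm x-\eta_k\nabla F_{ij}(\bm x)$. Here $0<\eta_k\le\Lambda^{-7}/\Smin$ and $\sum_k\eta_k=\infty$.

As the proof shows, \textsc{Initialize} determines $\Smax$ and $\Smin$ to within one percent, so admissible stepsizes can be computed from the data.

\section{Main Results}\label{sec:main}

\begin{thm}[Exact recovery]\label{thm1}
There is a numerical constant $C_0$ with the following property. Let $M\in\dR^{m\times n}$, $m\ge n$, be $\mu$-incoherent of rank $r$, and let $\Omega$ be uniformly random of size
\begin{equation}\label{Omega}
|\Omega|\ge C_0\,\mu r m\log(m+n).
\end{equation}
Then, with probability at least $1-N^{-10}$, each of Algorithms 0--4 reconstructs $M$. That is, $Z_t\to M$, the procedure \textsc{Initialize} stops after $O(\log(N\kappa))$ steps, and each of Algorithms 1--4 converges to a pair $(X_*,Y_*)$ with $X_*Y_*^T=M$.
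\end{thm}

The order in \eqref{Omega} is optimal. Indeed, let $m=n$, $r\le n/4$ and $1\le\mu\le n/r$. Under Bernoulli sampling with $p\le\min\{1/2,\mu r\log n/(16n)\}$, every estimator fails on some $\mu$-incoherent rank-$r$ matrix with probability at least $(1-e^{-\sqrt n/2})/2$. This is \cite[Theorem D.1]{Hariri}, a form of the lower bound of \cite{CT}.

\begin{thm}[Linear convergence]\label{thm2}
Under the conditions of Theorem \ref{thm1}, the following hold with probability at least $1-N^{-10}$.
\begin{itemize}
\item[(a)] For every $t\ge0$, Algorithm 0 satisfies $\operatorname{rank}(Z_t)\le r$ and $\|Z_t-M\|\le20\cdot2^{-t}\|M\|_F$.
\item[(b)] The same is true of its factored form. For $0<\epsilon<1$, this form reaches $\|Z_t-M\|_F\le\epsilon\|M\|_F$ in $O(|\Omega|r\log^2(N/\epsilon))$ arithmetic operations, with $O(|\Omega|)$ memory.
\item[(c)] Algorithm 1 satisfies $F(\bm x_k)\le(1-\eta\Smin/36)^kF(\bm x_0)$ and $\|X_kY_k^T-M\|_F^2\le8F(\bm x_k)$.
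\end{itemize}
\end{thm}

As usual, an $r\times r$ SVD is counted as $O(r^3)$ operations.

\subsection{Proof of Theorem \ref{thm1} and main lemmas}

Condition \eqref{Omega} says that $p\ge C_0\nu\log N$, and we assume this from now on. Since $p\le1$ and $\nu\ge1/n$, it forces $n\ge C_0\log2$. By enlarging $C_0$ we may thus assume that $N$ exceeds any given constant multiple of any given power of $L$, and that $\rho$ is below any given positive constant. We do so without further comment. In particular,
\begin{equation}\label{basic}
\rho\le1,\qquad 1/N\le\nu\le1/L,\qquad p\ge1/N .
\end{equation}

The first lemma is the core of the paper. It controls all steps of Algorithm 0 at once, and it allows errors that depend arbitrarily on $\Omega$.

\begin{lemma}\label{lem:traj}
Fix a deterministic $\lambda_0\ge\Smax$ and put $\lambda_t=2^{-t}\lambda_0$. In the Bernoulli model, the following holds with probability at least $1-\delta$. If $Z_0=0$, $A_t=Z_t+p^{-1}\PO(M-Z_t)$ and
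\begin{equation}\label{inexact}
\|Z_{t+1}-\Phi_{\lambda_t}(A_t)\|\le\delta\lambda_t
\end{equation}
for all $t\ge0$, then $\|A_t-M\|\le\lambda_t/2$ for all $t\ge0$.
\end{lemma}

We also need the well-known isometry on the tangent space $\cT=\{\hat UW_2^T+W_1\hat V^T\}$; compare \cite[Theorem 4.1]{CR}. Put $|A|_\Omega=p^{-1/2}\|\PO(A)\|_F$. With probability at least $1-\delta$,
\begin{equation}\label{RIP}
\tfrac12\|A\|_F^2\le|A|_\Omega^2\le\tfrac32\|A\|_F^2\qquad\text{for all }A\in\cT .
\end{equation}
Indeed, the form $|A|_\Omega^2$ on $\cT$ has mean $\|A\|_F^2$. It is a sum of independent positive semidefinite forms of norm at most $\|\mathcal P_\cT(e_ie_j^T)\|_F^2/p\le2\nu/p$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} bounds the failure probability by $2N^2e^{-p/(24\nu)}\le\delta$.

The other two lemmas are deterministic. They describe the local geometry and the algorithms.

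\begin{lemma}\label{lem:geo}
Assume \eqref{RIP} and $\Smin=1$. Let $X_0^TX_0=Y_0^TY_0$ and $\|X_0Y_0^T-M\|\le8\Lambda^{-7}$. Then $F(\bm x_0)\le\Lambda^{-10}$, and on the ball $\cB=\{\bm x:\|\bm x-\bm x_0\|_F\le2\Lambda^{-2}\}$:
\begin{itemize}
\item[(a)] $\|XY^T-M\|_F^2\le8F$ and $F/18\le\|\nabla F\|_F^2\le16\kappa F$;
\item[(b)] $\nabla F$ is $9\kappa$-Lipschitz;
\item[(c)] the Hessians of the quadratics $F(\cdot,Y)$ and $F(X,\cdot)$ have their eigenvalues in $[1/9,9\kappa]$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:alg}
Under the conditions of Lemma \ref{lem:geo}, for each of Algorithms 1--4 there are $a_k>0$ with $\sum_ka_k=\infty$ such that the following holds. If $\|\bm x_k-\bm x_0\|_F\le\Lambda^{-2}$ and $F(\bm x_k)\le\Lambda^{-10}$, then, with $g=\|\nabla F(\bm x_k)\|_F$,
\begin{equation}\label{descent}
F(\bm x_k)-F(\bm x_{k+1})\ge\max\big\{a_kg^2,\ \Lambda^{-2}g\,\|\bm x_{k+1}-\bm x_k\|_F\big\},
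\end{equation}
and $\bm x_{k+1}=\bm x_k$ if $g=0$. For Algorithm 1, $a_k=\eta/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Since $M\in\cT$, \eqref{RIP} puts the $\lambda_0$ of Algorithm 0 in $[\|M\|_F,5\|M\|_F]$. This interval contains at most three powers of two, and we apply Lemma \ref{lem:traj} to each. In the uniform model, these events and \eqref{RIP} all hold with probability at least $1-4N^2\delta$. We work on their intersection.

We have $\sigma_{r+1}(A_t)\le\|A_t-M\|<\lambda_t$, so $\Phi_{\lambda_t}(A_t)$ has rank at most $r$. By \eqref{phibound}, any sequence satisfying \eqref{inexact} has $\|Z_{t+1}-M\|\le(\delta+\sqrt2+\frac12)\lambda_t\le2\lambda_t$. Hence
\begin{equation}\label{rate}
\|Z_t-M\|\le4\lambda_t\le20\cdot2^{-t}\|M\|_F\qquad(t\ge0).
\end{equation}

Suppose that $\lambda_t\le\Smin\Lambda^{-7}/2$, or that the stopping test holds at $t$. In either case \eqref{rate} shows that $\sigma_1(Z_t)$ and $\sigma_r(Z_t)$ are within one percent of $\Smax$ and $\Smin$. In the first case it follows that the test holds, so \textsc{Initialize} stops after $O(\log\Lambda)$ steps. In the second case it follows that $\lambda_t\le2\Smin\Lambda^{-7}$. Algorithms 1--4 commute with a rescaling of $M$ and of their parameters, so we may now take $\Smin=1$. Then $\bm x_0$ satisfies the conditions of Lemma \ref{lem:geo}.

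Write $F_k=F(\bm x_k)$. Whenever Lemma \ref{lem:alg} applies at step $k$, it combines with Lemma \ref{lem:geo}(a) to give
\begin{equation}\label{capture}
F_{k+1}\le(1-a_k/18)F_k,\qquad \|\bm x_{k+1}-\bm x_k\|_F\le9\Lambda^2\big(\sqrt{F_k}-\sqrt{F_{k+1}}\big).
\end{equation}
For the second inequality we used $F_k-F_{k+1}\le2\sqrt{F_k}(\sqrt{F_k}-\sqrt{F_{k+1}})$ and $2\sqrt{F_k}\le9g$. If \eqref{capture} holds up to step $k$, the path up to $\bm x_{k+1}$ has length at most $9\Lambda^2\sqrt{F_0}\le\Lambda^{-2}$. So Lemma \ref{lem:alg} applies at step $k+1$, and by induction at every step. The path has finite length and $F_k\to0$. By Lemma \ref{lem:geo}(a), its limit satisfies $X_*Y_*^T=M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Part (a) was proved along with \eqref{rate}. Part (c) follows from \eqref{capture} and Lemma \ref{lem:geo}(a). For (b) we use the following claim, proved in Appendix \ref{app:fact}.

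\begin{claim}\label{cl:fact}
If $\lambda_0\ge\Smax$ and $\|A_t-M\|\le\lambda_t/2$, then step $t$ of the factored form satisfies \eqref{inexact} with probability at least $1-2^{1-t}N^2\delta$ over its Gaussian start.
\end{claim}

Suppose the steps before $t$ satisfy \eqref{inexact}. Continuing them by exact steps gives a sequence covered by Lemma \ref{lem:traj}, so the claim applies at step $t$. Thus all steps satisfy \eqref{inexact} except with additional probability $4N^2\delta$, and \eqref{rate} follows. The rank is at most $r$ by construction. Accuracy $\epsilon$ takes $O(\log(N/\epsilon))$ steps of $O(\log(N/\epsilon))$ sweeps each. Since $mr\le|\Omega|$, the stated costs follow. \qed

\section{Proof of Lemma \ref{lem:traj}}\label{sec:traj}

In Section \ref{sec:prelim} we rewrite the iteration as a recursion for symmetric matrices. Section \ref{sec:words} states two propositions. We use them in Section \ref{sec:series} to build an approximate trajectory, and we show in Section \ref{sec:stab} that the algorithm follows it.

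\subsection{Preliminary analysis}\label{sec:prelim}

For $A\in\dR^{m\times n}$ let $\mathbf A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ be its dilation, so that $\|\mathbf A\|=\|A\|$. Since $\phi$ is odd, the dilation of $\Phi_\lambda(A)$ is $\lambda\phi(\mathbf A/\lambda)$. The projector onto the range of $\mathbf M$ is $\Pi=\operatorname{diag}(\hat U\hat U^T,\hat V\hat V^T)$, and $\|\Pi e_a\|^2\le\nu$ for all $a\in[N]$.

Put $P_a=e_ae_a^T$. For $W\in\mathbb C^{N\times N}$ define
\begin{equation}\label{Hdef}
\cH W=\sum_{i\le m<j}\xi_{ij}(P_iWP_j+P_jWP_i),\qquad \xi_{ij}=1-p^{-1}\mathbf 1\{(i,j-m)\in\Omega\}.
\end{equation}
The $\xi_{ij}$ are independent and centered. Let $M_t=\mathbf M/\lambda_t$ and $E_t=(\mathbf Z_t-\mathbf M)/\lambda_t$. Then $\mathbf A_t/\lambda_t=M_t+\cH E_t$, and \eqref{inexact} becomes
\begin{equation}\label{Erec}
E_0=-M_0,\qquad \big\|E_{t+1}-2[\phi(M_t+\cH E_t)-M_t]\big\|\le2\delta .
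\end{equation}
We must show that $\|\cH E_t\|\le1/2$. We shall bound the stronger norm
\[
\|W\|_S=\|SWS\|\ge\|W\|,\qquad S=(I+\sqrt L\,\Pi)^{1/2}.
\]
Since $|\xi_{ij}|\le1/p\le N$, for every $\Omega$ we have
\begin{equation}\label{crude}
\|\cH W\|_S\le(1+\sqrt L)N\|W\|_F\le N^2\|W\| .
\end{equation}

\subsection{Definition of words and key technical results}\label{sec:words}

\begin{Def}
A \emph{kernel} is a deterministic matrix $K=K'K''$, where $K',K''\in\mathbb C^{N\times N}$ have spectral norm at most one, and the rows of $K'$ and the columns of $K''$ have norm at most $\sqrt\nu$. A \emph{connector} is either a kernel or the identity.
\end{Def}

The adjoint of a kernel is a kernel. If $K=\Pi K\Pi$ and $\|K\|\le1$, then $K=\Pi\cdot K\Pi$ is a kernel. So is $\nu e_ae_b^T=\sqrt\nu I\cdot\sqrt\nu e_ae_b^T$.

\begin{Def}
\emph{Words} are defined recursively as the expressions
\begin{equation}\label{word}
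w=\cH(K_0w_1K_1\cdots w_lK_l),\qquad l\ge0,
\end{equation}
where $w_1,\dots,w_l$ are words and $K_0,\dots,K_l$ are connectors, at least one of them a kernel. The \emph{degree} of $w$ is the total number of occurrences of $\cH$ in it. Its \emph{excess} $x(w)\ge0$ is the total number of occurrences of kernels minus the degree.
\end{Def}

A word is a matrix-valued function of $\Omega$, and such functions form a finite-dimensional complex vector space. In this space, let $\cC_d$ be the closed absolutely convex hull of
\[
\{L^{x(w)/2}w:\ w\text{ is a word of degree }d\}.
\]
The first proposition says that words remain small after this magnification.

\begin{prop}\label{prop:mom}
If $1\le d\le L$ and $w\in\cC_d$, then $\Pr\{\|w\|_S>(192\rho)^d\}\le N^2\delta^2$.
\end{prop}

The second proposition replaces each step of \eqref{Erec} by a polynomial that is compatible with words. Negative times serve only to encode the initial condition.

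\begin{prop}\label{prop:model}
There are a numerical constant $B\ge2$ and deterministic $l$-linear maps $\Psi_{t,l}$ on $\mathbb C^{N\times N}$, for $t\in\mathbb Z$ and $0\le l\le L$, with the following properties. Write $\Psi_t(W)=\sum_l\Psi_{t,l}(W,\dots,W)$.
\begin{itemize}
\item[(a)] $\|\Psi_{t,l}(W_1,\dots,W_l)\|\le NB^{l+1}\prod_i\|W_i\|_S$.
\item[(b)] If $w_i\in\cC_{d_i}$, then $\cH\Psi_{t,l}(w_1,\dots,w_l)\in B^{l+1}\cC_{1+d_1+\dots+d_l}$.
\item[(c)] For $t<0$, $\Psi_{t,0}=-M_0/2$ and the other maps vanish. For $t\ge0$ and real symmetric $W$ with $\|W\|_S\le1/(4B)$,
\[
\|\phi(M_t+W)-M_t-\Psi_t(W)\|\le10\delta .
\]
\item[(d)] The families $(\Psi_{t,l})_l$ and $(\Psi_{t-1,l})_l$ differ for at most $5rL$ values of $t$.
\end{itemize}
\end{prop}

\subsection{An approximate trajectory and its linear response}\label{sec:series}

Let $\cF_t(E)=2\Psi_t(\cH E)$. We solve $E_{t+1}=\cF_t(E_t)$ degree by degree. For $t\in\mathbb Z$ and $1\le d\le L$, define by recursion on $d$
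\begin{equation}\label{series}
E^{(d)}_{t+1}=2\sum_{l\ge0}\ \sum_{\substack{d_1,\dots,d_l\ge1\\d_1+\dots+d_l=d-1}}\Psi_{t,l}\big(\cH E_t^{(d_1)},\dots,\cH E_t^{(d_l)}\big).
\end{equation}
In particular $E^{(1)}_{t+1}=2\Psi_{t,0}$.

Next fix a time $s$ and a matrix $V$. Add $\zeta V$ to $E_s^{(1)}$, where $\zeta\in\mathbb C$, and define all other terms by \eqref{series}. The resulting terms $E_t^{(d)}(\zeta)$ are polynomials in $\zeta$. Let $\dot E^{(d)}_{t,s}[V]$ be their derivatives at zero. These are linear in $V$, and by induction on $d$ they vanish unless $0\le t-s<d$.

\textbf{The terms are combinations of words.} Let $V$ be a kernel and $|\zeta|\le1$. By Proposition \ref{prop:model}(b), $\cH E_t^{(d)}(\zeta)\in b_d\cC_d$, where
\[
b_1=2B+1,\qquad b_d=2\sum_{l\ge1}B^{l+1}\sum_{d_1+\dots+d_l=d-1}b_{d_1}\cdots b_{d_l}\quad(d\ge2).
\]
Put $z=1/(10B^2)$ and $u_j=\sum_{d\le j}b_dz^d$, so that $u_0=0$. If $u_{j-1}\le1/(2B)$, then
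\[
u_j\le z\Big(1+2\sum_{l\ge0}B^{l+1}u_{j-1}^l\Big)\le z(1+4B)\le\frac1{2B}.
\]
Hence $b_d\le(10B^2)^d$. The derivative at zero is the average of $\zeta^{-1}E_t^{(d)}(\zeta)$ over the unit circle. So both $\cH E_t^{(d)}$ and $\cH\dot E_{t,s}^{(d)}[V]$ lie in $(10B^2)^d\cC_d$.

\textbf{One event for all times.} Take $V=\nu e_ae_b^T$. The matrices just considered are determined by $d$, $a$, $b$, $t-s$ and the maps $\Psi_{t',l}$ with $t-L\le t'<t$. By Proposition \ref{prop:model}(d), this window of maps takes at most $1+5rL^2$ values as $t$ ranges over $\mathbb Z$. So there are at most $N^4$ distinct random matrices among them.

Let $\theta=1/(16B)$, and take $C_0$ so large that $1920B^2\rho\le\theta$. By Proposition \ref{prop:mom}, with probability at least $1-N^6\delta^2\ge1-\delta$, each of these matrices of degree $d$ has $S$-norm at most $\theta^d$. Expanding an arbitrary $V$ in the basis $\nu e_ae_b^T$, we get
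\begin{equation}\label{good}
\|\cH E_t^{(d)}\|_S\le\theta^d,\qquad \|\cH\dot E_{t,s}^{(d)}[V]\|_S\le N^3\theta^d\|V\|\qquad\text{for all }t,s,V\text{ and }d\le L .
\end{equation}
We assume \eqref{good} from now on. The rest of the proof is deterministic.

\textbf{Truncation.} Define
\[
\bar E_t=\sum_{d=1}^LE_t^{(d)},\qquad \cR_{t,s}V=\sum_{d=1}^L\dot E_{t,s}^{(d)}[V],
\]
and let $J_t$ be the derivative of $\cF_t$ at $\bar E_t$. Then $\bar E_0=-M_0$, the map $\cR_{s,s}$ is the identity, and $\cR_{t,s}=0$ for $t-s\ge L$.

\begin{claim}\label{cl:trunc}
For all $t\ge s$,
\begin{equation}\label{defect}
\|\cF_t(\bar E_t)-\bar E_{t+1}\|\le\delta,\qquad \|J_t\cR_{t,s}-\cR_{t+1,s}\|\le\delta,\qquad \|\cR_{t,s}\|\le N^5 .
\end{equation}
Moreover, if $\|\Delta\|\le N^{-3}/2$, then
\begin{equation}\label{taylor}
\|\cH(\bar E_t+\Delta)\|_S\le\frac1{4B},\qquad \|\cF_t(\bar E_t+\Delta)-\cF_t(\bar E_t)-J_t\Delta\|\le2N^8\|\Delta\|^2 .
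\end{equation}
\end{claim}

\begin{proof}
Expand $\cF_t(\bar E_t)$ by multilinearity and group the terms by $j=d_1+\dots+d_l$. By \eqref{series}, the groups with $j<L$ add up to $\bar E_{t+1}$. For $j\ge1$ there are at most $2^{j-1}$ tuples, each with $l\le j$. By Proposition \ref{prop:model}(a) and \eqref{good}, the $j$th group has norm at most $2^jNB^{j+1}\theta^j=NB8^{-j}$. The sum over $j\ge L$ is at most $2NB\delta^3\le\delta$.

Expand $J_t\cR_{t,s}V$ in the same way. Now one of the $l\le j$ arguments is replaced by $\cH\dot E^{(d_i)}_{t,s}[V]$, so the $j$th group has norm at most $jN^4B8^{-j}\|V\|$. Differentiating \eqref{series} shows that the groups with $j<L$ add up to $\cR_{t+1,s}V$. Summing over $j\ge L$ gives the second bound in \eqref{defect}, and summing over $j<L$ gives the third.

By \eqref{good}, $\|\cH\bar E_t\|_S\le2\theta=1/(8B)$. With \eqref{crude}, this gives the first bound in \eqref{taylor} for all complex $\Delta$ with $\|\Delta\|\le N^{-3}$. On that ball, $\|\cF_t(\bar E_t+\Delta)\|\le3NB\le N^2$ by Proposition \ref{prop:model}(a). By Cauchy's estimate, the coefficient of $\zeta^j$ in $\cF_t(\bar E_t+\zeta\Delta)$ has norm at most $N^2(N^3\|\Delta\|)^j$. Summing over $j\ge2$ gives the second bound.
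\end{proof}

\subsection{Upper bound on $\|E_t-\bar E_t\|$}\label{sec:stab}

Let $\Delta_t=E_t-\bar E_t$, so that $\Delta_0=0$. Since $\cR_{t,t}$ is the identity, there are unique matrices $V_0=0,V_1,V_2,\dots$ with
\[
\Delta_t=\sum_{s=0}^t\cR_{t,s}V_s\qquad(t\ge0).
\]
We show by induction that $\|V_s\|\le24\delta$. Suppose this holds for $s\le t$. At most $L$ terms of the sum are nonzero, so $\|\Delta_t\|\le24LN^5\delta\le N^6\delta$. By \eqref{taylor},
\begin{equation}\label{goal}
\|\cH E_t\|_S\le1/(4B).
\end{equation}
Since $\cH E_t$ is real symmetric, \eqref{Erec} and Proposition \ref{prop:model}(c) give $\|E_{t+1}-\cF_t(E_t)\|\le22\delta$. By Claim \ref{cl:trunc},
\[
\|\Delta_{t+1}-J_t\Delta_t\|\le23\delta+2N^{20}\delta^2 .
\]
The definition of $V_{t+1}$ can be written as
\[
V_{t+1}=(\Delta_{t+1}-J_t\Delta_t)+\sum_{s=0}^t(J_t\cR_{t,s}-\cR_{t+1,s})V_s .
\]
Again at most $L$ terms of the sum are nonzero. Hence $\|V_{t+1}\|\le23\delta+(2N^{20}+24L)\delta^2\le24\delta$, which completes the induction. So \eqref{goal} holds for every $t$, and $\|A_t-M\|=\lambda_t\|\cH E_t\|\le\lambda_t/2$. \qed

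\section{Proofs of Lemma \ref{lem:geo} and Lemma \ref{lem:alg}}\label{sec:local}

\subsection{Proof of Lemma \ref{lem:geo}}

We use $|A|_\Omega\le\sqrt N\|A\|_F$ repeatedly. First, it gives $\sqrt{F(\bm x_0)}\le8N\Lambda^{-7}\le\Lambda^{-5}$.

The singular values of $X_0$ and $Y_0$ are the square roots of those of $X_0Y_0^T$. So for $(X,Y)\in\cB$, the singular values of $X$ and $Y$ lie in $[\frac12,\frac32\sqrt\kappa]$, and $D=XY^T-M$ satisfies $\|D\|_F\le1/N$. Let $Q_X,Q_Y$ be the projectors onto the ranges of $X,Y$. Then
\begin{equation}\label{angle}
\|(I-\hat U\hat U^T)Q_X\|=\|(I-\hat U\hat U^T)D(XY^T)^\dagger\|\le4/N,
\end{equation}
and likewise for $Y$. Let $\cT'=\{X'Y^T+XY'^T\}$ be the tangent space at $XY^T$. Every $A\in\cT'$ equals $Q_XA+(I-Q_X)AQ_Y$, so its distance from $\cT$ is at most $8\|A\|_F/N$. With \eqref{RIP} this yields
\begin{equation}\label{RIP2}
\tfrac23\|A\|_F\le|A|_\Omega\le\tfrac43\|A\|_F\qquad(A\in\cT').
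\end{equation}

Write $D=D_1+D_2$ with $D_1\in\cT'$ and $D_2\perp\cT'$. From $M=MM^\dagger M$ we get
\[
D_2=-(I-Q_X)DM^\dagger D(I-Q_Y).
\]
Hence $\|D_2\|_F\le\|D\|_F/N$ and $|D_2|_\Omega\le N^{-1/2}\|D\|_F$. By \eqref{RIP2}, $|D|_\Omega\ge\|D\|_F/2$. Since $|D|_\Omega^2=2F$, this is the first bound in (a). For $R=p^{-1}\PO(D)$ we have
\[
\langle R,D_1\rangle\ge|D|_\Omega\big(|D|_\Omega-|D_2|_\Omega\big)\ge\tfrac13|D|_\Omega\|D\|_F ,
\]
so $\|\mathcal P_{\cT'}R\|_F\ge|D|_\Omega/3$. Therefore
\[
\|\nabla F\|_F^2=\|RY\|_F^2+\|R^TX\|_F^2\ge\tfrac14\big(\|RQ_Y\|_F^2+\|Q_XR\|_F^2\big)\ge\tfrac14\|\mathcal P_{\cT'}R\|_F^2\ge F/18 .
\]

For a unit direction $(X',Y')$ put $A=X'Y^T+XY'^T$. By \eqref{RIP2}, $|A|_\Omega^2\le8\kappa$. The first derivative of $F$ in this direction is at most $|D|_\Omega|A|_\Omega\le4\sqrt{\kappa F}$, which completes (a). The second derivative is $|A|_\Omega^2+2\langle R,X'Y'^T\rangle$. Since $\|R\|_F\le1$, its modulus is at most $9\kappa$, which proves (b). If $X'=0$ or $Y'=0$, it equals $|A|_\Omega^2\ge\frac49\cdot\frac14$, which proves (c). \qed

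\medskip
Remark: By \eqref{angle}, on $\cB$ we have $\|X^{(i)}\|^2\le4\mu r\Smax/m$ and $\|X\|_F^2\le\frac94r\Smax$, and similarly for $Y$. Thus the nonnegative regularizer of \cite{SL} vanishes on $\cB$. Adding it changes none of the iterates, so Theorem \ref{thm1} also holds for the regularized problem (P1) of that paper.

\subsection{Proof of Lemma \ref{lem:alg}}

By Lemma \ref{lem:geo}(a), $g\le4\sqrt\kappa\,\Lambda^{-5}\le\Lambda^{-4}$. Put $s=\|\bm x_{k+1}-\bm x_k\|_F$. In each case below, the bound on $s$ shows that $s=0$ when $g=0$.

\emph{Algorithm 1.} Here $s=\eta g$, so the step stays in $\cB$. By Lemma \ref{lem:geo}(b), $F$ decreases by at least $\eta g^2/2=gs/2$.

\emph{Algorithms 2 and 3.} The function $F(\cdot,Y)$ separates over the rows of $X$. So a pass of Algorithm 3 over $X$ minimizes $F(X,Y_k)+\frac\tau2\|X-X_k\|_F^2$, and similarly for $Y$. Algorithm 2 is the case $\tau=0$. Let $g_1=\|\nabla_XF(X_k,Y_k)\|_F$ and $g_2=\|\nabla_YF(X_{k+1},Y_k)\|_F$. By Lemma \ref{lem:geo}(c), $\|X_{k+1}-X_k\|_F\le9g_1$, so $(X_{k+1},Y_k)\in\cB$. Applying (c) to both quadratic subproblems gives
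\[
s\le\frac{g_1+g_2}{\tau+1/9},\qquad F(\bm x_k)-F(\bm x_{k+1})\ge\frac{g_1^2+g_2^2}{2(\tau+9\kappa)}\ge\frac{(g_1+g_2)^2}{4(\tau+9\kappa)} .
\]
By (b), $g_2$ differs from $\|\nabla_YF(\bm x_k)\|_F$ by at most $81\kappa g_1$, so $g\le82\kappa(g_1+g_2)$. The decrease is therefore at least $gs/(4\cdot81\cdot82\kappa^2)\ge\Lambda^{-2}gs$. It is also at least $a_kg^2$ with $a_k^{-1}=4(82\kappa)^2(\tau+9\kappa)$.

\emph{Algorithm 4.} On $\cB$, each $\nabla F_{ij}$ is Lipschitz with constant $p^{-1}(\frac92\kappa+\frac1N)\le5\Lambda$. Lemma \ref{lem:geo}(a) gives $\|X_kY_k^T-M\|_F\le12g$, so $\|\nabla F_{ij}(\bm x_k)\|_F\le36\Lambda g$. A loop has at most $\Lambda^2/4$ inner steps. By induction, all inner iterates stay within $\ell=18\eta_k\Lambda^3g\le\Lambda^{-2}$ of $\bm x_k$, because $\frac14\eta_k\Lambda^2(36\Lambda g+5\Lambda\ell)\le\ell$. Consequently
\[
\|\bm x_{k+1}-\bm x_k+\eta_k\nabla F(\bm x_k)\|_F\le\tfrac54\eta_k\Lambda^3\ell\le\tfrac14\eta_kg .
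\]
Thus $s\le\frac54\eta_kg$. By Lemma \ref{lem:geo}(b), $F$ decreases by at least $\frac34\eta_kg^2-\frac92\kappa s^2\ge\eta_kg^2/2$. This gives \eqref{descent} with $a_k=\eta_k/2$. \qed

\appendix

\section{Proof of Proposition \ref{prop:mom}}\label{app:mom}

\subsection{A bound for cyclic sums}

The following is a version of \cite[Lemma A.1]{Hariri} for kernels. It has the same proof, which is based there on a construction of Albar, Junge and Zhao.

\begin{claim}\label{cl:cyc}
Let $K_1,\dots,K_k$ be kernels, let $u:[k]\to[v]$ be onto, and let $I_1,\dots,I_v\subseteq[N]$. Then
\[
\Big|\sum_{a\in I_1\times\dots\times I_v}\tr\big(K_1P_{a_{u(1)}}\cdots K_kP_{a_{u(k)}}\big)\Big|\le N\nu^{k-v}.
\]
\end{claim}

\begin{proof}
Put $T_s(a)=K_s''P_aK'_{s+1}$, with $s$ taken modulo $k$. Each trace equals $\tr\prod_sT_s(a_{u(s)})$. For sums over any subset of $[N]$, the definition of a kernel gives
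\[
\|T_s(a)\|\le\nu,\qquad\Big\|\sum_aT_s(a)\Big\|\le1,\qquad\Big\|\sum_aT_s(a)T_s(a)^*\Big\|\le\nu,\qquad\Big\|\sum_aT_s(a)^*T_s(a)\Big\|\le\nu .
\]
If a label $j\in[v]$ occurs only once, at position $s$, replace that factor by $\sum_{a\in I_j}T_s(a)$. For every other label $j$, introduce a tensor factor with basis $\{e_0\}\cup\{e_a:a\in I_j\}$. Replace the first, the intermediate and the last occurrences of $j$ by
\[
\sum_{a\in I_j}T_s(a)\otimes e_0e_a^T,\qquad\sum_{a\in I_j}T_s(a)\otimes e_ae_a^T,\qquad\sum_{a\in I_j}T_s(a)\otimes e_ae_0^T,
\]
acting as the identity on the other tensor factors. These have norms at most $\sqrt\nu$, $\nu$ and $\sqrt\nu$. A label with $b$ occurrences thus costs $\nu^{b-1}$, and the whole product has norm at most $\nu^{k-v}$. Its diagonal block at $e_0\otimes\dots\otimes e_0$ is the $N\times N$ matrix $\sum_a\prod_sT_s(a_{u(s)})$. Taking the trace proves the claim.
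\end{proof}

\subsection{The expected trace of a product of words}

\begin{claim}\label{cl:trace}
Let $\mathsf T=\tr(K_1w_1\cdots K_jw_j)$, where $j\ge1$, the $w_i$ are words and the $K_i$ are connectors. Suppose the whole expression contains $h\le4L$ occurrences of $\cH$ and $k$ occurrences of kernels. Then
\[
|\mathbb E\,\mathsf T|\le N^2(48\rho)^hL^{-(k-h)/2}.
\]
\end{claim}

\begin{proof}
\emph{Step 1: a graph.} By \eqref{Hdef}, each occurrence of $\cH$ puts a coordinate projector on each side of its argument. Call these two positions its \emph{ends}. Around the trace, the $2h$ ends alternate with $2h$ connectors, of which $k\ge h$ are kernels. Form a multigraph $\mathcal G$ on the ends as follows. Join the two ends of each occurrence of $\cH$. Join two consecutive ends if the connector between them is the identity.

The part of $\mathcal G$ inside one word is a forest. To see this by induction, consider \eqref{word}. The forests of $w_1,\dots,w_l$ and the edge of the outer $\cH$ are $l+1$ disjoint pieces. The $l+1$ connectors link them in a ring. At least one connector is a kernel, so the ring is broken and no cycle is created.

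The words in $\mathsf T$ are also linked in a ring. Hence $\mathcal G$ becomes a forest after the removal of at most one edge. It has $2h$ vertices and $3h-k$ edges, so its number of components $c$ satisfies
\begin{equation}\label{comp}
k-h\le c\le k-h+1 .
\end{equation}
The components partition the $h$ occurrences of $\cH$ into nonempty sets, so $c\le h$.

\emph{Step 2: cumulants.} For each occurrence of $\cH$, choose one of the two terms in \eqref{Hdef}. This fixes which end carries the row index $i\le m$ and which carries the column index. There are $2^h$ choices; fix one. Let $\gamma_b$ be the $b$th cumulant of $\xi_{ij}$. By independence, the moment--cumulant formula reads
\[
\mathbb E\prod_{s=1}^h\xi_{i_sj_s}=\sum_\pi\prod_{\beta\in\pi}\gamma_{|\beta|}\,\mathbf 1\{(i_s,j_s)\text{ is the same for all }s\in\beta\}.
\]
Here $\pi$ runs over the partitions of $[h]$, and different blocks may carry equal indices. Since $\gamma_1=0$, only partitions without singletons contribute. On the disc $|z|\le1/2$ we have $|\log(1+p(e^z-1))|\le2p$. Cauchy's estimate gives
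\begin{equation}\label{cum}
|\gamma_b|\le2^{b+1}b!\,p^{1-b}\le3^b\,b!\,p^{1-b}\qquad(b\ge2).
\end{equation}

\emph{Step 3: one partition.} Fix $\pi$. Two ends joined by an identity connector must carry the same index. So must all row ends of a block, and all column ends of a block. Let $v$ be the number of classes of ends generated by these identifications. The index of a class ranges freely over $[m]$, over $[N]\setminus[m]$, or over the empty set if the class has ends of both types. The projectors between two consecutive kernels merge into one. By Claim \ref{cl:cyc}, the sum of the traces over all admissible indices has modulus at most $N\nu^{k-v}$.

To bound $v$, form a second multigraph. Its vertices are the classes, and each block gives one edge, from the class of its row ends to the class of its column ends. If it has $c'$ components, then $v\le|\pi|+c'$. Each of its components is the image of a union of components of $\mathcal G$.

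Call a component of $\mathcal G$ \emph{closed} if its occurrences form a union of blocks, and let $c_0$ be the number of closed components. A component that is not closed shares a block with another such component, and the two are merged in the second graph. So $c'\le c_0+(c-c_0)/2$. By \eqref{comp},
\[
k-v\ge(h+c-1)-|\pi|-c'\ge h-|\pi|-1+(c-c_0)/2 .
\]
Using $1/N\le\nu\le1/L$, we find that the contribution of $\pi$ has modulus at most
\begin{equation}\label{onepi}
N^2L^{-(c-c_0)/2}\prod_{\beta\in\pi}|\gamma_{|\beta|}|\,\nu^{|\beta|-1}.
\end{equation}

\emph{Step 4: summation.} Let $\Theta(u)$ be the sum of the product in \eqref{onepi} over all partitions of a $u$-element set without singletons, with $\Theta(0)=1$. The sum of $\prod_\beta|\beta|!$ over all partitions into $b$ blocks is $\binom{u-1}{b-1}u!/b!\le\binom{u-1}{b-1}u^{u-b}$. For $1\le u\le4L$ we have $u\nu/p\le1$, so \eqref{cum} gives
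\[
\Theta(u)\le3^u\sum_{b\le u/2}\binom{u-1}{b-1}\Big(\frac{u\nu}p\Big)^{u-b}\le(6\rho)^u\Big(\frac u{4L}\Big)^{u/2}\le(12\rho)^uL^{-1/2}.
\]
In the last step we used $(u/4L)^{u/2}\le(u/4L)^{1/2}\le2^uL^{-1/2}$.

Now fix the set of closed components, in one of at most $2^h$ ways. Then $\pi$ consists of a partition of each closed component and a partition of the remaining occurrences. The products in \eqref{onepi} therefore add up to at most $(12\rho)^hL^{-c_0/2}$. Including the $2^h$ choices of Step 2, we obtain $|\mathbb E\,\mathsf T|\le N^2(48\rho)^hL^{-c/2}$. The claim follows from $c\ge k-h$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mom}}

Let $q=\lceil L/d\rceil$ and $h=2qd$, so that $2L\le h\le4L$. First let $w=L^{x(w_0)/2}w_0$, where $w_0$ is a word of degree $d$. Since $(\cH W)^*=\cH(W^*)$, the adjoint $w_0^*$ is a word of the same degree and excess. We have
\[
\|w\|_S^{2q}\le\tr\big[(S^2wS^2w^*)^q\big].
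\]
Expand each $S^2=I+\sqrt L\,\Pi$. This gives $2^{2q}\le2^h$ terms. A term with $j$ new factors $\Pi$ contains $k=h+2qx(w_0)+j$ kernels. It equals $L^{(k-h)/2}\mathsf T$, with $\mathsf T$ as in Claim \ref{cl:trace}. Hence
\[
\mathbb E\|w\|_S^{2q}\le N^2(96\rho)^h .
\]
By Minkowski's inequality and continuity, this bound extends to all $w\in\cC_d$. Markov's inequality gives $\Pr\{\|w\|_S>(192\rho)^d\}\le N^22^{-h}\le N^2\delta^2$. \qed

\section{Proof of Proposition \ref{prop:model}}\label{app:model}

\subsection{A contour formula for $\phi$}

We represent $\phi$ by resolvents, in the spirit of the Helffer--Sj\"ostrand formula. Let $f(z)=z\exp(-(z^2-1)^{-2})$. Let $\Gamma$ be the positively oriented boundary of the hexagon
\[
\{z:\ |\operatorname{Im}z|<1,\ |\operatorname{Re}z|<1+2|\operatorname{Im}z|\}.
\]
On $\Gamma$ put $y=|\operatorname{Im}z|$ and $d\omega=f(z)\,dz/(2\pi i)$. Note that $|z|\ge1$ and $y\le1$ there.

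Near $z=1$, the closed exterior of $\Gamma$ is the sector $|\arg(z-1)|\le\arctan\frac12$. In it, $\operatorname{Re}(z-1)^{-2}\ge\frac35|z-1|^{-2}$. Since $(z+1)^{-2}=\frac14+O(|z-1|)$, we get $|f(z)|\le C\exp(-c|z-1|^{-2})$ for some constants $C,c>0$. The situation at $-1$ is symmetric. So $f$ is holomorphic outside $\Gamma$ and continuous up to $\Gamma$, and $|f(z)|\le Ce^{-c/y^2}$ on $\Gamma$ after adjusting the constants.

At infinity $f(z)=z+O(|z|^{-3})$. Cauchy's formula on the region between $\Gamma$ and a large circle gives
\begin{equation}\label{contour}
\int\frac{d\omega}{z-x}=x-\phi(x)\quad(x\in\dR),\qquad\qquad\int\frac{d\omega}{z^{l+1}}=\mathbf 1\{l=1\}\quad(l\ge0).
\end{equation}
The cases $x=\pm1$ follow by dominated convergence. The second formula is the Taylor expansion of the first at $x=0$.

Maximizing $y^{-j}e^{-c/y^2}$ gives $\int y^{-j}\,d|\omega|\le(Cj)^{j/2}$ for $j\ge1$. For $j\le L+2$ we have $j^{j/2}\le2^j(2L)^{(j-1)/2}$. Put $\chi=1+1/(y\sqrt L)$. By the binomial theorem, there is a numerical $B\ge2$ such that, for $1\le j\le L+2$,
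\begin{equation}\label{Bdef}
\sum_{i=1}^j\binom jiL^{-(i-1)/2}\int(2/y)^i\,d|\omega|\le B^j,\qquad\qquad\int\chi^j\,d|\omega|\le B^j .
\end{equation}

\subsection{Construction of the maps}

For $t<0$ the maps are prescribed in (c). Properties (a) and (b) hold because $-M_0/2$ is a kernel. Call $t\ge0$ \emph{active} if $M/\lambda_t$ has a singular value in $(\delta,1/\delta)$.

\emph{Case 1: $t$ is active.} With $G=(z-M_t)^{-1}$, define
\[
\Psi_{t,l}(W_1,\dots,W_l)=\mathbf 1\{l=1\}W_1-\int GW_1G\cdots W_lG\,d\omega .
\]
The resolvent $G$ commutes with $\Pi$ and equals $z^{-1}$ on the null space of $\Pi$. Hence $\|S^{-1}GS^{-1}\|\le\chi$. The integrand has norm at most $\|S\|^2\chi^{l+1}\prod_i\|W_i\|_S$, and (a) follows from \eqref{Bdef}.

For (b), write $G=z^{-1}I+(2/y)K_z$. Then $K_z=\Pi K_z\Pi$ and $\|K_z\|\le1$, so $K_z$ is a kernel. Substitute this for each of the $l+1$ resolvents. By \eqref{contour}, the term without kernels cancels $\mathbf 1\{l=1\}W_1$. Consider a term with $i\ge1$ kernels, evaluated at words $w_1,\dots,w_l$. After $\cH$ is applied, it is a word of excess $i-1+\sum_jx(w_j)$, times a scalar of modulus at most $(2/y)^i$. So for generators of $\cC_{d_1},\dots,\cC_{d_l}$ it lies in
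\[
(2/y)^iL^{-(i-1)/2}\,\cC_{1+d_1+\dots+d_l}.
\]
Summing and integrating with \eqref{Bdef} proves (b) for generators. The general case follows by multilinearity and continuity.

For (c), apply \eqref{contour} to $M_t+W$ and use
\[
(z-M_t-W)^{-1}=\sum_{l=0}^L(GW)^lG+(GW)^{L+1}(z-M_t-W)^{-1}.
\]
We have $GW=S(S^{-1}GS^{-1})(SWS)S^{-1}$, with $\|S\|\le\sqrt L$ and $\|S^{-1}\|\le1$. Also $\|(z-M_t-W)^{-1}\|\le1/y\le\sqrt L\,\chi$. So the error in (c) is at most
\[
L\|W\|_S^{L+1}\int\chi^{L+2}\,d|\omega|\le LB\,4^{-L-1}\le\delta .
\]

\emph{Case 2: $t\ge0$ is not active.} Let $\Pi_t$ be the spectral projector of $M_t$ for the eigenvalues of modulus at least $1/\delta$, and let $Q_0=I-\Pi_t$. Define
\[
\Psi_{t,1}(W)=\Pi_tW+W\Pi_t-\Pi_tW\Pi_t=W-Q_0WQ_0 ,
\]
and let the other maps vanish. Since $\Pi_t$ is a kernel and $B^2\ge3$, (a) and (b) hold.

For (c), put $A=M_t+W$, $M'=\Pi_tM_t$ and $W'=A-M'$. Then $\|W'-W\|\le\delta$, $\|W'\|\le1$ and $\|M'^\dagger\|\le\delta$. Let $Q$ be the spectral projector of $A$ for $[-1,1]$. By Weyl's inequality, $Q$ and $Q_0$ have the same rank, and the other eigenvalues of $A$ have modulus at least $1/\delta-1$. By \eqref{phibound},
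\[
\|A-\phi(A)-QAQ\|\le\delta .
\]
Next, $\|M'Q\|\le\|AQ\|+\|W'\|\le2$. Using the equality of the ranks, we get
\[
\|Q-Q_0\|=\|\Pi_tQ\|=\|M'^\dagger M'Q\|\le2\delta,\qquad\|QM'Q\|=\|QM'M'^\dagger M'Q\|\le4\delta .
\]
Thus $\|QAQ-Q_0WQ_0\|\le4\delta+4\delta+\delta$. Since $\phi(A)-M_t-\Psi_t(W)=\phi(A)-A+Q_0WQ_0$, this proves (c).

\emph{Property (d).} Each of the $r$ singular values makes at most $2L$ times active. If $t\ge1$ and neither $t-1$ nor $t$ is active, then $\Pi_{t-1}=\Pi_t$, because doubling cannot take a number from $[0,\delta]$ to $[1/\delta,\infty)$. So the maps change for at most $4rL+1\le5rL$ values of $t$. \qed

\section{Proof of Claim \ref{cl:fact}}\label{app:fact}

The first half of the argument is the usual analysis of subspace iteration; see \cite{HMT}. Rescale so that $\lambda_t=1$, and write $A=A_t$ and $j=2(t+L)$. Then $\sigma_{r+1}(A)\le1/2$ and $1+\|A\|\le2^{t+2}$. Let $X^0$ be the Gaussian start. The sweeps end with $XY^T=QA$, where $Q$ is the projector onto the range of $(AA^T)^jX^0$.

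Let $U_r$ consist of $r$ leading left singular vectors of $A$, and let $U_1$ consist of those with singular value above one. The $r\times r$ matrix $H=U_r^TX^0$ is standard Gaussian. The norm of each row of $H^{-1}$ is the reciprocal of the distance from a column of $H$ to the span of the others. That distance is distributed as the modulus of a standard normal variable. Hence $\Pr\{\|H^{-1}\|_F>u\}\le r^{3/2}/u$. Also $\Pr\{\|X^0\|_F>u\}\le mr/u^2$. For $u=2^t/\delta$, both norms are at most $u$ with probability at least $1-2^{1-t}N^2\delta$.

Consider a column $u_i$ of $U_1$, with singular value $\sigma_i>1$. The vector $\sigma_i^{-2j}(AA^T)^jX^0H^{-1}e_i$ lies in the range of $Q$. It equals $u_i$ plus a component along the singular vectors beyond the $r$th. Treating these columns together, we get
\[
\beta:=\|(I-Q)U_1\|\le4^{-j}u^2=4^{-t}\delta^2 .
\]

Put $A'=U_1U_1^TA$ and $A''=A-A'$, so that $\|A''\|\le1$. Let
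\[
\tilde A=A'+(I-U_1U_1^T)QA''.
\]
The second summand has norm at most one, and its row and column spaces are orthogonal to those of $A'$. So $\Phi_1(\tilde A)=\Phi_1(A')=\Phi_1(A)$. Since $U_1^TA''=0$,
\[
\|QA-\tilde A\|=\|(I-Q)A'+U_1U_1^T(I-Q)A''\|\le\beta(\|A\|+1)\le4\delta^2 .
\]
By \eqref{contour} and the resolvent identity, $\Phi_1$ is Lipschitz in the spectral norm with the numerical constant $1+\int y^{-2}\,d|\omega|$. Hence $\|\Phi_1(QA)-\Phi_1(A)\|\le C\delta^2\le\delta$. \qed

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
\bibitem{CR} E. J. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol. 9, 2009.
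\bibitem{CT} E. J. Cand\`es and T. Tao, ``The power of convex relaxation: Near-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{CLL} J. Chen, D. Liu and X. Li, ``Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{Chen} Y. Chen, ``Incoherence-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{DC} L. Ding and Y. Chen, ``Leave-one-out approach for matrix completion: Primal and dual analysis,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{GLM} R. Ge, J. D. Lee and T. Ma, ``Matrix completion has no spurious local minimum,'' in \emph{NIPS}, 2016.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, ``Finding structure with randomness,'' \emph{SIAM Review}, vol. 53, 2011.
\bibitem{HW} M. Hardt and M. Wootters, ``Fast matrix completion without the condition number,'' in \emph{COLT}, 2014.
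\bibitem{Hariri} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{HMLZ} T. Hastie, R. Mazumder, J. D. Lee and R. Zadeh, ``Matrix completion and low-rank SVD via fast alternating least squares,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{JMD} P. Jain, R. Meka and I. S. Dhillon, ``Guaranteed rank minimization via singular value projection,'' in \emph{NIPS}, 2010.
\bibitem{JN} P. Jain and P. Netrapalli, ``Fast exact matrix completion with finite samples,'' in \emph{COLT}, 2015.
\bibitem{Kelner} J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, ``Matrix completion in almost-verification time,'' in \emph{FOCS}, 2023.
\bibitem{KMO} R. H. Keshavan, A. Montanari and S. Oh, ``Matrix completion from a few entries,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi and Y. Chen, ``Implicit regularization in nonconvex statistical estimation,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
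\bibitem{MHT} R. Mazumder, T. Hastie and R. Tibshirani, ``Spectral regularization algorithms for learning large incomplete matrices,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
\bibitem{SL} R. Sun and Z.-Q. Luo, ``Guaranteed matrix completion via non-convex factorization,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016; arXiv:1411.8003.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{ZL} Q. Zheng and J. Lafferty, ``Convergence analysis for rectangular matrix completion using Burer--Monteiro factorization and gradient descent,'' arXiv:1605.07051, 2016.
\end{thebibliography}}

\end{document}
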